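# PAC Identifiability in Federated Personalization at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many interactions a server needs to learn a client's private local model in a federated recommender. When the client adds noise of variance $\sigma^2$ to its messages, the best known bound, due to London (2020), grows as $\sigma^2/\tau^2$, where $\tau$ is the model's margin. We show that this term can be removed. For the log loss, with $k$ latent dimensions and batch size $B$, noise of any magnitude costs only $k/B+O(\ln(2/\delta))$ interactions beyond the noiseless bound, where $\delta$ is the failure probability. For small constant $\delta$, this is optimal among attacks that request one gradient step per interaction. We also give margin-free bounds for the hinge loss and for clipped messages, and reduce the dependence on $1/\tau$ from quadratic to nearly logarithmic for every smooth nonnegative loss in London's model. Our attacks temporarily alter the local model, and then restore it to any desired accuracy.

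## 1 Introduction

Federated learning [11] trains a shared model while leaving user data on user devices. In *federated personalization*, each client also keeps a *local model* that is never uploaded. In a recommender, for example, the item factors are shared and the user factors are private. A server that learns the user factors can predict the user's opinion of every item in the catalog.

London [9] formalized this threat as *PAC identifiability*, and showed that noisy messages do not prevent it. His attack repeats one query and averages the replies. Its cost is quadratic in the noise level, $\sigma$, and in the inverse margin, $1/\tau$. This leaves room for a quantitative defense, since enough noise or a small enough margin would make the attack too slow to matter.

We show that this defense fails for the usual classification losses. The reason is that the server can write to the local model through the item vectors it sends. It can add a very large component to the model, use that component to carry information past the noise, and then remove it. The difficulty is to do so without knowing the client's labels or controlling its batches, and without erasing the model.

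The table gives worst-case interaction counts for a catalog of $I$ items in dimension $k$, with one gradient step per interaction. Other parameters are held constant, and $\tilde O$ hides powers of $\ln k$ and $\ln\ln I$. The first two lower bounds are for large $\sigma$.

| Setting | Upper bound in [9] | Our upper bound | Our lower bound |
|---|---|---|---|
| Log loss | $O(1+\sigma^2\tau^{-2}\ln I)$ | $O(k)$ | $\Omega(k)$ |
| Hinge loss | same | $\tilde O(k\ln I)$ | $\Omega(k\ln(I/k))$ |
| Either, clipped at $C\le\sigma$ | not analyzed | $\tilde O(\sigma^2C^{-2}k\ln I)$ | $\Omega(\sigma^2C^{-2}k\ln(I/k))$ |
| Negative margin loss | $O(1+\sigma^2\tau^{-2}\ln I)$ | — | $\Omega(\sigma^2\tau^{-2})$ |

The last row shows that some condition on the loss is needed. Even there, one interaction suffices if the server may request many gradient steps.

**Note.** *The proofs are collected in Appendix A.*

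### 1.1 Related Work

The closest work is London's [9], whose Theorem 2 is, to our knowledge, the best previous guarantee for this problem. We use his model and two of his ideas: zero item vectors leave the local model unchanged, and label imbalance determines its sign. Chai et al. [3] recover ratings and user factors from noiseless updates. Driouich et al. [6] passively reconstruct a client's least-squares optimum. They need a number of messages linear in the dimension when updates are exact, and their error bound decays as $T^{-1/2}$ after $T$ noisy messages.

Attacks by servers that send crafted parameters are well known [2]. They include gradient magnification [17], sending different models to different clients [13], membership inference under local differential privacy [12], and searching with hyperplanes over several rounds [5]. These attacks target training data. Ours manipulate a hidden parameter that persists between interactions and must be returned to its original value.

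Extraction of linear classifiers from sign queries was studied by Lowd and Meek [10]. Our server has no such oracle, but Theorem 2 simulates one and then applies the algorithm of Hopkins et al. [8]. Sharma [15] adapts that algorithm to oracles that are unreliable at small margins; we use it unmodified, after a random perturbation. The repeated recentering and magnification in Theorem 3 is borrowed from Schalkwijk–Kailath feedback coding [14].

## 2 Privacy and the Local Model

PAC identifiability compares the server's estimate with the local model *after* the interaction. If the server can write to that model, the requirement is too weak, because a server could overwrite the model and report what it wrote. We therefore require agreement among three vectors: the estimate, the original model and the final model. London's attack meets this stronger requirement, since it never moves the model, so our bounds are comparable with his.

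Our results do not contradict differential privacy. Unclipped updates have unbounded sensitivity, which Theorem 1 exploits. For clipped updates, privacy loss accumulates over interactions, and Theorems 2 and 4 quantify how soon it leads to identification.

## 3 PAC Identifiability in Recommendation

Fix one client. The catalog, $\mathcal I\triangleq\{1,\dots,I\}$, has item vectors $\mathbf v_i\in\mathbb R^k$, with $k\ge2$ and $M\triangleq\max_i\|\mathbf v_i\|$. The client's initial model, $\mathbf u\in\mathbb R^k$, predicts $\operatorname{sgn}(\mathbf u\cdot\mathbf v_i)$. The client holds labels, $y_i\in\{\pm1\}$, for a set $\mathcal S\subseteq\mathcal I$ of $N$ items. The first two assumptions come from [9].

**Assumption 1.** The fraction, $p$, of positive labels in $\mathcal S$ lies in $(0,1/2)$.

**Assumption 2.** The loss on item $i$ is $\ell(y_i\,\mathbf u\cdot\mathbf v_i)$, where $\ell'(0)\ne0$.

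Write $g\triangleq-\ell'$, using a fixed subgradient at any kink. London's examples are the log loss, $\ln(1+e^{-z})$, the hinge loss, $\max\{0,1-z\}$, and the negative margin loss, $-z$. The first two satisfy the following condition with $a=G=1$.

**Assumption 3.** The function $g$ is continuous at $0$, and $|g|\le G$. For some $a>0$, we have $z\,(g(z)-a\mathbb 1\{z<0\})\to0$ as $|z|\to\infty$.

Fix $\epsilon\in[0,1)$ and $\delta\in(0,1)$. The server knows the loss and the protocol's parameters. It also knows a bound $U\ge\|\mathbf u\|$, and a *margin* $\tau>0$ such that at most $\epsilon I$ items have $|\mathbf u\cdot\mathbf v_i|\le\tau$. In particular, $\|\mathbf u\|>\tau/M$. In our upper bounds, $p$ may be replaced by any known upper bound below $1/2$. London's server likewise needs $\tau$ and $p$ to decide when to stop, though it does not need $U$. Arithmetic is exact.

**Definition 1.** Suppose an attack outputs $\hat{\mathbf u}$ and leaves the client with model $\mathbf u^+$. It *strongly identifies* the client if, with probability at least $1-\delta$,
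$$\operatorname{sgn}(\hat{\mathbf u}\cdot\mathbf v_i)=\operatorname{sgn}(\mathbf u\cdot\mathbf v_i)=\operatorname{sgn}(\mathbf u^+\cdot\mathbf v_i)$$
for all but at most $\epsilon I$ items.

By Cauchy–Schwarz, it suffices that $\hat{\mathbf u}$ and $\mathbf u^+$ both lie within $\tau/M$ of $\mathbf u$.

## 4 Protocols and Attacks

We use the protocol of [9]. In each interaction, the server sends vectors $\{\mathbf x_i\}_{i\in\mathcal I}$ of its choice and requests $R$ steps of SGD with step size $\alpha>0$. In each step, the client draws a fresh uniform batch, $\mathcal B\subseteq\mathcal S$, of $B$ distinct items. If its current model is $\mathbf u_t$, it simultaneously updates
$$\mathbf x_i\leftarrow\mathbf x_i+\alpha\,g(y_i\mathbf u_t\cdot\mathbf x_i)\,y_i\mathbf u_t\quad(i\in\mathcal B),\qquad \mathbf u_{t+1}=\mathbf u_t+\frac\alpha B\sum_{i\in\mathcal B}g(y_i\mathbf u_t\cdot\mathbf x_i)\,y_i\mathbf x_i.\tag{1}$$
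With $\Delta_i$ denoting the total change in $\mathbf x_i$, the client returns
$$\tilde\Delta_i\triangleq\Delta_i+\boldsymbol\xi_i,\qquad \boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)\text{ if }\Delta_i\ne\mathbf 0,\quad \boldsymbol\xi_i=\mathbf 0\text{ otherwise.}\tag{2}$$

An attack is *single-step* if it always uses $R=1$. A *zero round* is a single-step interaction with every $\mathbf x_i=\mathbf 0$. It leaves the model unchanged and gives $\Delta_i=\alpha g(0)y_i\mathbf u_t$ on the batch. By averaging zero rounds, London [9, Theorem 2] identifies the client, for any $\beta\in(0,1-2p)$, once
$$T\ge\max\left\{\frac{2\ln(2/\delta)}{B(1-2p-\beta)^2},\ \frac{2\sigma^2M^2\ln(4I/\delta)}{B(\alpha\,\beta\,\ell'(0)\,\tau)^2}\right\}.\tag{3}$$

### 4.1 Noisy Messages

Our basic tool is the *session* in Protocol 1. It has a unit direction, $\mathbf w$, and a large scale, $\Lambda$. The *level*, $m$, is the integer nearest to $\mathbf u_t\cdot\mathbf w/\Lambda$.

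**Protocol 1** Server-side Session

```
procedure KICK(w)
    Draw s_i independently: +1 or −1 with probability 1/(2B) each, else 0
    Send x_i = s_i (BΛ/(aα)) w, with R = 1
procedure SESSION(w)
    repeat KICK(w), then test the level, until m ≠ 0      ▷ Inflate
    Take measurements
    repeat KICK(w), then test the level, until m = 0      ▷ Restore
```

By Assumption 3, a kick moves the model by almost exactly an integer multiple of $\Lambda\mathbf w$, so the original model survives as the remainder. The random signs make the size of this multiple independent of the labels. Their sparsity makes the level return to zero quickly.

While $m\ne0$, the server sends tiny vectors, $\mathbf x_i=\eta\mathbf w_i$, with $\mathbf w_i\perp\mathbf w$. These barely move the model, yet each sampled item returns
$$\tilde\Delta_i\cdot\mathbf w\approx\alpha\,m\Lambda\,y_i\,g(\eta\,y_i\,\mathbf u\cdot\mathbf w_i).$$
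The factor $\Lambda$ makes the noise negligible. If $g$ is invertible near zero, one interaction therefore yields $B$ almost exact linear measurements of $\mathbf u$, up to a common sign.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and that $\ell'$ is continuous and strictly monotone near $0$, as it is for the log loss. For every $\sigma\ge0$ and $\gamma\in(0,\tau/M]$, there is a single-step attack using*
$$T\le\frac{2\ln(5/\delta)}{B(1-2p)^2}+\frac kB+16\ln\frac{80}\delta+5\quad\textit{interactions}$$
*such that, with probability at least $1-\delta$, both $\|\hat{\mathbf u}-\mathbf u\|\le\gamma$ and $\|\mathbf u^+-\mathbf u\|\le\gamma$. In particular, it strongly identifies the client.*

The first term is London's *noiseless* bound, with $\delta/5$ in place of $\delta$. None of $\sigma,\tau,\gamma,\epsilon,\alpha,M,U,N$ or $I$ appears in the count. If the noise is so small that Equation 3 is better, the server can use London's attack instead.

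The proof needs only a high-probability bound on $\|\boldsymbol\xi_i\|$. The noise may thus be biased, dependent or added to every item. It may also include other clients' messages. Hence the theorem holds when the server sees only a real-valued sum over a cohort, provided that it can send zero vectors to the other members and knows bounds on their number and their models' norms.

### 4.2 Clipped Messages

Clipping destroys the amplitude information used above. Let $\operatorname{clip}_C$ denote projection onto the ball of radius $C$, and suppose the client returns
$$\tilde\Delta_i\triangleq\operatorname{clip}_C(\Delta_i)+\boldsymbol\xi_i,\qquad\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{4}$$
for every sampled item, and zero for the rest.

A session still reveals one bit, because the level leaves zero in the direction $-\operatorname{sgn}(\mathbf u\cdot\mathbf w)$. The inflated model is almost parallel to $\mathbf w$, so this bit is equally easy to read however small $|\mathbf u\cdot\mathbf w|$ was. No curvature is needed, so the hinge loss is covered too.

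**Theorem 2.** *Under Assumptions 1–3, a single-step attack strongly identifies a client that uses Equation 4, with*
$$T=O\left(Q\left\lceil\frac{(1+\sigma^2/C^2)\ln(Q/\delta)}{B(1-2p)^2}\right\rceil\right),\qquad Q\triangleq k\ln^2(2k)\ln\frac{2I}\delta.$$
*For the unclipped messages of Equation 2, the bound holds with $\sigma^2/C^2$ replaced by $0$. If error $\epsilon+\epsilon'$ is allowed, for $\epsilon'\in(0,1)$, then $I$ may be replaced by $k/\epsilon'$. The implied constant is absolute.*

A client could also add noise to all $I$ items, making each single-step message an instance of the differentially private Gaussian mechanism. The same proof then applies with $\sigma^2I/B$ in place of $\sigma^2$.

### 4.3 General Losses

The preceding attacks use Assumption 3 and very large item vectors. Neither is needed for an exponential improvement in the margin. The next result covers the squared, exponential and sigmoid losses, among others.

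**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\ell$ is nonnegative and twice continuously differentiable, $1/U\le\|\mathbf u\|\le U$, and the server knows $N$. Let $0<\gamma\le\min\{1,\tau/M\}$ and $n\triangleq\lceil\log_2(2\sqrt k/\gamma)\rceil$. With the messages of Equation 2, a single-step attack achieves the accuracy guarantee of Theorem 1 using*
$$T=O\left((1+\sigma^2)\left[\frac NB\Big(k+\ln\frac N\delta\Big)+kn\ln\frac{kn}\delta\right]\right)\quad\textit{interactions.}$$
*The implied constant depends only on $\ell$, $\alpha$ and $U$. The norms of the vectors sent are bounded in terms of $\ell$ and $\alpha$ alone.*

The negative margin loss is unbounded below and falls outside all three theorems. It is vulnerable in a different way.

**Proposition 1.** *Let $\ell(z)=-z$. Under Assumption 1, for every $\sigma$, one interaction with sufficiently large $R$ strongly identifies a client that uses Equation 2.*

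### 4.4 Lower Bounds

**Theorem 4.** *Consider single-step attacks that use at most $T$ interactions and strongly identify every client consistent with the given $p$, $\tau$ and $U$. Messages follow Equation 2 unless stated otherwise. Each bound below holds for a suitable catalog and $U$. In (a) and (c) we also choose $\tau$; in (b) and (d), $\tau$ is arbitrary and $M=1$.*

*(a) Take any loss and $\sigma$, a rational $p\in[1/4,1/2)$, and $\delta<1/4$. If $T$ interactions suffice for arbitrarily large $N$, then*
$$TB\ge\frac{\ln(1/(4\delta))}{4(1-2p)^2}.$$

*(b) There is an absolute constant $c\in(0,1/4)$ such that, if $|\ell'|\le G$ and $\epsilon=\delta=c$, then*
$$TB\ge\min\left\{\frac k4,\ \frac{c^4\sigma^2}{(\alpha G\tau)^2}\right\}.$$

*(c) Let $\epsilon=0$, $\delta\le1/2$ and $I\ge16k$. For the hinge loss with $\sigma\ge\alpha U$, we have $TB\ge\frac1{24}k\ln(I/k)$. For any loss with the messages of Equation 4, we have $TB\ge\frac{\sigma^2}{4C^2}k\ln(I/k)$.*

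*(d) For the negative margin loss and $\delta<1/4$, we have $TB\ge\sigma^2\ln(1/(4\delta))/(8\alpha^2\tau^2)$.*

Theorem 1 and parts (a) and (b) settle the single-step complexity for the log loss. At $\epsilon=\delta=c$, the worst case over noise levels and instances is
$$\Theta\left(1+\frac kB+\frac1{B(1-2p)^2}\right).$$
For constant $p$ and $\delta$, part (c) shows that Theorem 2 is optimal up to powers of $\ln k$ and $\ln\ln I$ in two regimes: clipped messages with $\sigma^2\ge BC^2$, and the unclipped hinge loss with constant $B$ and large $\sigma$.

## 5 Discussion and Future Work

For the log and hinge losses, noise without clipping can delay identification only by a bounded amount. Clipping makes the noise level matter again, but a small margin still offers no protection.

Some gaps remain. We do not know whether the additive $\ln(1/\delta)$ in Theorem 1 is necessary for large batches, nor the best dependence on $B$ and $p$ in Theorem 2. Our lower bounds cover only single-step attacks.

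Theorems 1 and 2 also use item vectors whose size grows with $\sigma$ and $1/\tau$. A client could reject these, and finite precision would limit them. This suggests that clients should check what they receive as well as what they send. Theorem 3 shows that a norm check must be fairly strict to be useful, and finding the optimal attack under a given norm limit is a natural next problem.

## A Deferred Proofs

### A.1 Two Lemmas

Call $X$ *$v$-sub-Gaussian* if $\mathbb E e^{t(X-\mathbb EX)}\le e^{vt^2/2}$ for all $t$. The first claim below is Hoeffding's [7, proof of Theorem 2, and Theorem 4]. The second follows by iterated conditioning and the Chernoff bound.

**Lemma 1.** *An average of $B$ values in $[-1,1]$, drawn independently or without replacement from a finite population, is $(1/B)$-sub-Gaussian. If each of $X_1,\dots,X_n$ is $v$-sub-Gaussian given the past, then their average exceeds the average of their conditional means by $s$ or more with probability at most $e^{-ns^2/(2v)}$. The same holds for deviations below.*

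The next lemma assumes that level tests are answered correctly. To apply it, we couple the real attack with one that is given the correct answers. The two agree until the first wrong answer, whose probability we bound separately.

**Lemma 2.** *Let Assumption 3 hold, with $0<\mu\le U$ and $0<\rho\le\mu/2$. Suppose an attack runs at most $q$ sessions, each in a direction with $|\mathbf u\cdot\mathbf w|\ge\mu$, and aborts upon making $L$ kicks. Suppose its other interactions move the model by a total distance of at most $\rho/2$. For all $\Lambda$ above a threshold depending only on $\ell,\alpha,B,U,\mu,\rho$ and $L$:*

*(i) at all times, $\mathbf u_t=\mathbf u+m\Lambda\mathbf w+\mathbf r_t$, with $\|\mathbf r_t\|\le\rho$;*

*(ii) in each session, the first nonzero level has sign $-\operatorname{sgn}(\mathbf u\cdot\mathbf w)$;*

*(iii) the attack aborts with probability at most $4^qe^{-L/8}$.*

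*Proof.* Let $\lambda\triangleq B\Lambda/(a\alpha)$ and $\psi(r)\triangleq\sup_{|z|\ge r}|g(z)-a\mathbb 1\{z<0\}|$. Assumption 3 gives $r\psi(r)\to0$. Hence, for all large $\Lambda$, we have $\Lambda>4U$ and $L\alpha\lambda\,\psi(\lambda\mu/2)\le\rho/2$.

Suppose (i) holds before a kick, so that $\|\mathbf u+\mathbf r_t\|\le2U$. Then $|\mathbf u_t\cdot\mathbf w|\ge\mu/2$. Moreover, $\varsigma\triangleq\operatorname{sgn}(\mathbf u_t\cdot\mathbf w)$ equals $\operatorname{sgn}(m)$ if $m\ne0$, and $\operatorname{sgn}(\mathbf u\cdot\mathbf w)$ if $m=0$. Put $h_i\triangleq y_is_i$ and $J\triangleq|\{i\in\mathcal B:h_i=-\varsigma\}|$. By Equation 1, the kick moves the model by
$$\frac{\alpha\lambda}B\sum_{i\in\mathcal B}h_i\,g(h_i\lambda\,\mathbf u_t\cdot\mathbf w)\,\mathbf w=-\varsigma J\Lambda\mathbf w+\mathbf r',\qquad\|\mathbf r'\|\le\alpha\lambda\,\psi(\lambda\mu/2).$$
The remainders from all kicks total at most $\rho/2$, and the level becomes $m-\varsigma J$. Sessions end at level zero, so a change of direction preserves (i). Induction proves (i) and (ii).

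Given the past and the batch, each $h_i$ independently equals $-\varsigma$ with probability $1/(2B)$. The successive counts, $J_1,J_2,\dots$, are therefore independent $\operatorname{Bin}(B,1/(2B))$ variables. Extend the sequence with fresh copies if the attack ends early, and set $Z_j\triangleq|1-J_j|-1$.

If $m\ne0$, kick $j$ changes $|m|$ by $\big||m|-J_j\big|-|m|\le Z_j$. If $m=0$ and $J_j=0$, the change is $0=Z_j$. If $m=0$ and $J_j\ge1$, the change is $Z_j+2$, and this happens at most once per session. Since $|m|\ge0$, making $L$ kicks implies $\sum_{j\le L}Z_j\ge-2q$. Finally,
$$\mathbb E\,2^{Z_j}=\tfrac34\Pr\{J_j=0\}+\tfrac14\mathbb E\,2^{J_j}\le\tfrac34e^{-1/2}+\tfrac14e^{1/2}<\tfrac78.$$
Markov's inequality bounds the abort probability by $4^q(7/8)^L\le4^qe^{-L/8}$. ∎

### A.2 Proof of Theorem 1

**The attack.** Let
$$L\triangleq\lceil8\ln(80/\delta)\rceil,\qquad n\triangleq\left\lceil\frac{2\ln(5/\delta)}{B(1-2p)^2}\right\rceil.$$
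The server draws a uniformly random orthonormal pair, $\mathbf f_1,\mathbf f_2$, and runs one session in each direction. It tests the level with one zero round after each kick, and aborts at $L$ kicks in total. A *probe* sends $\mathbf x_i=\eta\mathbf w_i$, where each $\mathbf w_i$ is zero or a unit vector orthogonal to the session's direction. The measurements are as follows.

- In session 1, make $\lceil(k-1)/B\rceil$ probes with fresh, independent $\mathbf w_i$, uniform on the unit sphere of $\mathbf f_1^\perp$. Then make $n$ probes with all $\mathbf w_i=\mathbf 0$.
- In session 2, make one probe with all $\mathbf w_i=\mathbf f_1$.

This takes at most $T_0\triangleq2L+\lceil(k-1)/B\rceil+n+1$ interactions, which is within the stated bound.

**Parameters.** Choose $K$, $\mu\in(0,\gamma]$ and $\kappa>0$ so that each of the following events fails with probability at most $\delta/5$.

- $E_1$: every noise vector has norm at most $K$.
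- $E_2$: $|\mathbf u\cdot\mathbf f_1|\ge\mu$ and $|\mathbf u\cdot\mathbf f_2|\ge\mu$. Since $\|\mathbf u\|>\gamma$, the choice of $\mu$ depends only on $k,\gamma,\delta$.
- $E_3$: the first $k-1$ vectors $\mathbf w_i$ attached to sampled items in session 1, ordered by round and then index, form a matrix with least singular value at least $\kappa$ on $\mathbf f_1^\perp$. The batches are independent of the probes, so these vectors are independent and uniform. They are almost surely a basis, so a suitable $\kappa=\kappa(k,\delta)$ exists.

Set $\rho\triangleq\min\{\mu/2,\ \gamma/(2+2\sqrt k/\kappa)\}$. Choose $\eta>0$ such that $T_0\alpha G\eta\le\rho/2$, and such that, on $W\triangleq[-2\eta U,2\eta U]$, the function $g$ is continuous and strictly monotone with $g/g(0)\ge1/2$. Each probe moves the model by at most $\alpha G\eta$, so Lemma 2 applies on $E_2$.

Let $\zeta\triangleq(2GU+K/\alpha)/\Lambda$. Choose $\Lambda$ large enough for Lemma 2, for $\zeta<|g(0)|/4$, and for
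$$z,z'\in W,\quad|g(z)-g(z')|\le2\zeta\quad\Longrightarrow\quad|z-z'|\le\eta\rho.\tag{5}$$
This is possible because the inverse of $g|_W$ is uniformly continuous. Every choice uses only quantities known to the server. Assume $E_1$, $E_2$ and $E_3$ from now on.

**Testing the level.** In a zero round, Lemma 2(i) shows that $|\tilde\Delta_i\cdot\mathbf w|/(\alpha|g(0)|\Lambda)$ is within $\zeta/|g(0)|<1/4$ of $|m|$ for sampled items, and of $0$ for the others. Rounding the maximum over $i$ gives $|m|$ exactly. All tests are thus correct. By Lemma 2(iii), aborting adds at most $16e^{-L/8}\le\delta/5$ to the failure probability.

**Decoding a probe.** Let $\varsigma\triangleq\operatorname{sgn}(m)$, which the server does not yet know. The server computes $o_i\triangleq\tilde\Delta_i\cdot\mathbf w/(\alpha|m|\Lambda)$. For $i\notin\mathcal B$, we have $|o_i|\le\zeta$. For $i\in\mathcal B$, Lemma 2(i) and $\mathbf w_i\perp\mathbf w$ give
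$$|o_i-\varsigma y_i\,g(z_i)|\le\zeta,\qquad z_i\triangleq\eta\,y_i(\mathbf u+\mathbf r_t)\cdot\mathbf w_i\in W.$$
The batch is therefore $\{i:|o_i|>|g(0)|/4\}$, and on the batch the server learns
$$h_i\triangleq\operatorname{sgn}(o_i/g(0))=\varsigma y_i.\tag{6}$$
Let $\hat z_i$ minimize $|g(z)-h_io_i|$ over $W$. Then $|g(\hat z_i)-g(z_i)|\le2\zeta$. Equation 5 and $\|\mathbf r_t\|\le\rho$ yield
$$\left|h_i\hat z_i/\eta-\varsigma\,\mathbf u\cdot\mathbf w_i\right|\le2\rho.\tag{7}$$

**Assembling the estimate.** By Lemma 2(ii), the sign during the measurements of session 1 is $\varsigma_1=-\operatorname{sgn}(\mathbf u\cdot\mathbf f_1)$. Solving the linear system from Equation 7 and $E_3$ gives the projection of $\varsigma_1\mathbf u$ onto $\mathbf f_1^\perp$, to within $2\rho\sqrt k/\kappa$. The remaining coordinate is $\varsigma_1\mathbf u\cdot\mathbf f_1=-|\mathbf u\cdot\mathbf f_1|$. Taking absolute values in Equation 7, session 2 gives it to within $2\rho$. The server thus knows $\varsigma_1\mathbf u$ to within $\gamma$.

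By Lemma 1, the labels sampled in the $n$ zero probes have a negative sum, except with probability $e^{-nB(1-2p)^2/2}\le\delta/5$. In that case, Equation 6 gives $\varsigma_1=-\operatorname{sgn}(\sum h_i)$, where the sum runs over those probes. Multiplying by this sign gives $\|\hat{\mathbf u}-\mathbf u\|\le\gamma$. The attack ends at level zero, so $\|\mathbf u^+-\mathbf u\|\le\rho\le\gamma$. The five failure probabilities sum to at most $\delta$. ∎

### A.3 Proof of Theorem 2

We use the following result.

**Lemma 3** ([8, Theorem 1.5]). *For every finite $\mathcal X\subset\mathbb R^k$ and $\delta'\in(0,1/2)$, there is a distribution over decision trees of depth $O(k\ln^2(2k)\ln(|\mathcal X|/\delta'))$ with the following property. Each node queries $\operatorname{sgn}(\mathbf h\cdot\mathbf z)$ for some $\mathbf z\in\mathbb R^k$. For every fixed $\mathbf h\in\mathbb R^k$, with probability at least $1-\delta'$, the tree outputs $\operatorname{sgn}(\mathbf h\cdot\mathbf v)$ for all $\mathbf v\in\mathcal X$.*

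Set $\delta'\triangleq\delta/10$. Let $\mathcal X$ be the catalog, and draw such a tree, of depth at most $q=O(Q)$. We may assume that all queries are unit vectors.

**Keeping the queries away from zero.** Independently draw a $k\times k$ matrix, $\Gamma$, of standard Gaussians. Put $A\triangleq\mathbf I+\eta\Gamma$, where $\eta>0$ is so small that $\eta\|\Gamma\|\le\tau/(MU)<1$ with probability at least $1-\delta'$. On this event, $\|A\|\le2$, and $\mathbf h\triangleq A^\top\mathbf u$ is within $\tau/M$ of $\mathbf u$. We run the tree on $\mathbf h$, which is independent of the tree.

Fewer than $2^q$ queries are reachable through nonzero answers. For each such $\mathbf z$, the variable $\mathbf h\cdot\mathbf z=\mathbf u\cdot A\mathbf z$ is Gaussian with standard deviation $\eta\|\mathbf u\|\ge\eta\tau/M$. So $\Pr\{|\mathbf h\cdot\mathbf z|\le2\mu\}\le2\mu M/(\eta\tau)$. Choose $\mu\in(0,\tau/M]$ to make this at most $2^{-q}\delta'$. Except with a further probability $\delta'$, every such query gives a direction $\mathbf w\triangleq A\mathbf z/\|A\mathbf z\|$ with
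$$|\mathbf u\cdot\mathbf w|\ge\mu\qquad\text{and}\qquad\operatorname{sgn}(\mathbf u\cdot\mathbf w)=\operatorname{sgn}(\mathbf h\cdot\mathbf z).$$

We answer each query with one session in direction $\mathbf w$. Set
$$\rho\triangleq\frac\mu2,\quad\nu\triangleq1+\frac{\sigma^2}{C^2},\quad L\triangleq\left\lceil8\ln\frac{4^q}{\delta'}\right\rceil,\quad n\triangleq\left\lceil\frac{128\,\nu\ln((L+q)/\delta')}{B(1-2p)^2}\right\rceil.$$
The attack aborts at $L$ kicks. Each level test and each answer will take $n$ interactions. The total is at most $T_0\triangleq L+n(L+q)$, which has the stated order because $L=O(Q)$.

**Testing the level.** Choose $b>0$ such that $T_0\alpha Gb\le\rho/2$, and such that $2\alpha U|g(z)-g(-z)|\le C/4$ whenever $|z|\le2bU$. The first condition makes Lemma 2 applicable.

In each round of a test, send $\mathbf x_i=s_ib\mathbf w$, with fresh uniform signs $s_i$, and compute
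$$X\triangleq\frac1{BC}\sum_{i\in\mathcal I}s_i\tilde\Delta_i\cdot\mathbf w.$$
On the batch, the products $y_is_i$ are independent uniform signs. Given the past, $X$ is therefore $(\nu/B)$-sub-Gaussian, with mean
$$\frac1{2C}\big[\operatorname{clip}_C(\alpha g(z)\mathbf u_t)-\operatorname{clip}_C(\alpha g(-z)\mathbf u_t)\big]\cdot\mathbf w,\qquad z\triangleq b\,\mathbf u_t\cdot\mathbf w.$$
If $m=0$, then $\|\mathbf u_t\|\le2U$. Since clipping is 1-Lipschitz, the mean has magnitude at most $1/8$.

If $m\ne0$, the following hold as $\Lambda\to\infty$, uniformly in $m$ and $\mathbf r_t$:

- $|z|\to\infty$ and $\mathbf u_t\cdot\mathbf w/\|\mathbf u_t\|\to\operatorname{sgn}(m)$;
- $g(-|z|)\to a>0$;
- $g(|z|)\mathbf u_t\to\mathbf 0$, by Assumption 3 and the bound $\|\mathbf u_t\|\le2|z|/b$.

The mean thus tends to $-1/2$ for either sign of $m$. Take $\Lambda$ large enough that it is at most $-3/8$. The test reports $m\ne0$ when the average of $n$ values of $X$ is below $-1/4$. By Lemma 1, it errs with probability at most $e^{-nB/(128\nu)}$.

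**Answering the query.** Also take $\Lambda$ large enough that $m\ne0$ implies $\alpha|g(0)|\|\mathbf u_t\|\ge C$ and $|\mathbf u_t\cdot\mathbf w|\ge\|\mathbf u_t\|/2$. After inflation, run $n$ zero rounds, and in each compute
$$Y\triangleq\frac{\operatorname{sgn}(g(0))}{BC}\sum_{i\in\mathcal I}\tilde\Delta_i\cdot\mathbf w.$$
This is $(\nu/B)$-sub-Gaussian with mean $-(1-2p)\,\mathbf u_t\cdot\mathbf w/\|\mathbf u_t\|$. The mean has magnitude at least $(1-2p)/2$ and, by Lemma 2(ii), the sign of $\mathbf u\cdot\mathbf w$. The sign of the average is therefore the correct answer, except with probability $e^{-nB(1-2p)^2/(8\nu)}$.

There are at most $L+q$ tests and answers, so all are correct except with probability $\delta'$. The abort probability is also at most $\delta'$.

**Unclipped messages.** For Equation 2, take $\nu=1$, and bound all noise norms by some $K$, except with probability $\delta'$. Test the level with one zero round, as in Section A.2. For large $\Lambda$, zero rounds at a nonzero level also reveal $h_i=\operatorname{sgn}(m)y_i$ on the batch, as in Equation 6. Neither step uses the monotonicity of $g$. By Lemmas 1 and 2(ii), the sum of the $h_i$ over $n$ zero rounds has the sign of $\mathbf u\cdot\mathbf w$, except with probability $e^{-nB(1-2p)^2/2}$.

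**The estimate.** Except with probability $\delta'$, the tree returns the labels of $\mathbf h$ on $\mathcal X$. Output any $\hat{\mathbf u}$ consistent with them. Both $\mathbf h$ and $\mathbf u^+$ are within $\tau/M$ of $\mathbf u$, so $\hat{\mathbf u}$, $\mathbf u$ and $\mathbf u^+$ agree on every item with $|\mathbf u\cdot\mathbf v_i|>\tau$.

For the last claim, let $\mathcal X$ instead be an independent uniform sample of $O((k\ln(2/\epsilon')+\ln(1/\delta'))/\epsilon')$ items. The sets $\{\mathbf v:\operatorname{sgn}(\hat{\mathbf u}\cdot\mathbf v)\ne\operatorname{sgn}(\mathbf h\cdot\mathbf v)\}$ have VC dimension $O(k)$. By the $\epsilon$-net theorem [1], except with probability $\delta'$, the sample meets every such set that contains more than $\epsilon'I$ items. Any consistent $\hat{\mathbf u}$ then adds at most $\epsilon'$ to the error.

In every case, there are fewer than ten failure events, each of probability at most $\delta'$. ∎

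### A.4 Proof of Theorem 3

Constants in this proof may depend on $\ell$, $\alpha$ and $U$. We write $\mathbf e_j$ for the standard basis vectors.

**Learning the labels.** In a zero round, the nonzero messages almost surely mark the batch. Each, divided by $\alpha g(0)$, equals $y_i\mathbf u$ plus Gaussian noise. For a suitable $n_1=O((1+\sigma^2)(k+\ln(N/\delta)))$, the average of the first $n_1$ observations of each item is within $1/(4U)\le\|\mathbf u\|/4$ of $y_i\mathbf u$, except with total probability $\delta/4$. By a Chernoff bound, $O(Nn_1/B)$ rounds sample every item $n_1$ times, except with probability $\delta/4$.

Two such averages have a positive inner product exactly when their labels agree. By Assumption 1, the larger class is the negative one. The server now knows $\mathcal S$ and all labels.

**Control and measurement.** Fix a coordinate, $\theta\triangleq\mathbf u_t\cdot\mathbf e_j$. Sending $\mathbf x_i=y_i\lambda\mathbf e_j$ for $i\in\mathcal S$ leaves the other coordinates unchanged. Whatever the batch, it maps $\theta$ to
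$$F_\lambda(\theta)\triangleq\theta+\alpha\lambda\,g(\lambda\theta),\qquad\text{with}\quad F_\lambda'(\theta)=1-\alpha\lambda^2\ell''(\lambda\theta).$$
A nonconstant concave function on $\mathbb R$ is unbounded below, so $\ell''(z_0)>0$ for some $z_0$. Put $\lambda_0\triangleq(\alpha\ell''(z_0))^{-1/2}$ and $\lambda_1\triangleq3\lambda_0$, and let $\theta_0\triangleq z_0/\lambda_0$ and $\theta_1\triangleq z_0/\lambda_1$. Then $F'_{\lambda_0}(\theta_0)=0$ and $F'_{\lambda_1}(\theta_1)=-8$. Choose $\omega\in(0,1]$ such that
$$|F'_{\lambda_0}|\le\tfrac14\ \text{ within $\omega$ of }\theta_0,\qquad4\le|F'_{\lambda_1}|\le9\ \text{ within $\omega$ of }\theta_1.$$

In a zero round, $(\alpha g(0)B)^{-1}\sum_{i\in\mathcal S}y_i\tilde\Delta_i\cdot\mathbf e_j$ equals $\theta$ plus centered Gaussian noise of variance $O(\sigma^2)$. A *measurement* averages $O((1+\sigma^2)\ln(kn/\delta))$ such values. It returns an interval of length $\omega$ that contains $\theta$, except with probability $\delta/(2k(n+1))$.

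**Transport.** Let $D\triangleq U+10+\max\{|\theta_0|,|\theta_1|,|F_{\lambda_0}(\theta_0)|,|F_{\lambda_1}(\theta_1)|\}$. We claim that there is a constant $n_0$ with the following property. For any $x,x'\in[-D,D]$, some composition of $n_0$ maps $F_\lambda$, with $|\lambda|\le1$, sends $x$ to $x'$ and has derivative in $[1/2,2]$ on $[x-1,x+1]$.

To see this, let $H\triangleq\max_{|z|\le D+2}|\ell''(z)|$ and $\bar\lambda\triangleq4D/(\alpha|g(0)|n_0)$. For large $n_0$, we have $\bar\lambda\le1$, $\alpha H\bar\lambda^2<1$ and $(1\pm\alpha H\bar\lambda^2)^{n_0}\in[1/2,2]$. We also have $g(\lambda\theta)/g(0)\ge1/2$ whenever $|\lambda|\le\bar\lambda$ and $|\theta|\le D+2$.

By the intermediate value theorem, $F_\lambda(\theta)-\theta$ then takes every value in $[-2D/n_0,2D/n_0]$ as $\lambda$ ranges over $[-\bar\lambda,\bar\lambda]$. So $x$ can be moved to $x'$ in $n_0$ equal steps. Inductively, each partial composition has derivative in $[1/2,2]$ on $[x-1,x+1]$. It therefore maps that interval into $[-D-2,D+2]$, where the next map satisfies $|F_\lambda'-1|\le\alpha H\bar\lambda^2$. This proves the claim.

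**Reading a coordinate.** Make one measurement, obtaining an interval $W\ni\theta$. Repeat the following cycle $n$ times.

1. Transport the midpoint of $W$ to $\theta_1$.
2. Apply $F_{\lambda_1}$.
3. Measure, and replace $W$ by the intersection of its image with the measured interval.

At the start of each cycle, $W$ has length at most $\omega$. Step 1 therefore maps it to within $\omega$ of $\theta_1$, and step 2 maps it to within $9$ of $F_{\lambda_1}(\theta_1)$. All midpoints thus stay in $[-D,D]$. Together, the two steps form a known monotone map on $W$ that expands distances by a factor of at least $2$. Pulling the final $W$ back through all $n$ cycles gives a known interval, $W_0$, of length at most $2^{-n}$, that contains $\mathbf u\cdot\mathbf e_j$. Its midpoint is our estimate.

**Restoring the coordinate.** Repeat the following $n$ times: transport the midpoint of $W$ to $\theta_0$, apply $F_{\lambda_0}$, and replace $W$ by its image. Each repetition at least halves the length of $W$. Finally, transport the midpoint of $W$ to that of $W_0$. The coordinate is now within $2^{1-n}\le\gamma/\sqrt k$ of its original value.

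Treating the $k$ coordinates in turn takes $O(kn)$ control steps and $k(n+1)$ measurements. All measurements succeed except with probability $\delta/2$. Every vector sent has norm at most $\max\{1,\lambda_1\}$. ∎

### A.5 Proof of Proposition 1

Send zero vectors. Since $g\equiv1$, induction on Equation 1 shows that the model is always $a_t\mathbf u$, with $a_t\ge1$. It also shows that $\mathbf x_i=b_iy_i\mathbf u$, where $b_i$ is at least $\alpha$ times the number of batches so far that contained $i$. The client's predictions therefore never change.

Let $K$ bound all noise norms, except with probability $\delta/2$. Each step samples a given $i\in\mathcal S$ with probability at least $1/I$. The server can thus choose $R$ so that $b_i>2IKM/\tau$ for all $i\in\mathcal S$, except with probability $\delta/2$. The nonzero messages are then exactly those of $\mathcal S$, and $\tilde\Delta_i/\|\tilde\Delta_i\|$ is within $2K/(b_i\|\mathbf u\|)$ of $y_i\mathbf u/\|\mathbf u\|$. Hence
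$$\hat{\mathbf u}\triangleq-\sum_{i\in\mathcal S}\frac{\tilde\Delta_i}{\|\tilde\Delta_i\|}=\frac{N(1-2p)\,\mathbf u+\mathbf r}{\|\mathbf u\|},\qquad\|\mathbf r\|\le\frac\tau M.$$
Since $N(1-2p)$ is a positive integer, $\hat{\mathbf u}$ and $\mathbf u$ agree whenever $|\mathbf u\cdot\mathbf v_i|>\tau$. ∎

### A.6 Proof of Theorem 4

We use two standard facts. By the Bretagnolle–Huber inequality [16], the two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$. By Fano's inequality [4], recovering a uniform element of a finite set $\mathcal Z$ with probability at least $1/2$ requires mutual information at least $\frac12\ln|\mathcal Z|-\ln2$.

In parts (b)–(d), we fix $\mathcal S$ and the labels, and reveal them and all batches to the server. This can only help the attack.

**Part (a).** Let every item vector be $\mathbf e_1$, and let $\mathbf u=\pm\mathbf e_1$, with $\tau=1/2$ and $U=1$. Place $pN$ positive labels uniformly at random. A successful attack determines the sign of $\mathbf u$.

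By Equation 1, negating both the model and the labels leaves all messages unchanged. The attack therefore distinguishes positive rates $p$ and $1-p$ for the fixed model $\mathbf e_1$, with both error probabilities at most $\delta$. Its transcript depends on the labels only through the at most $TB$ sampled items, so it can be simulated from $TB$ labels drawn without replacement.

As $N\to\infty$, the two laws of these labels converge in total variation to product laws, whose divergence is
$$TB(1-2p)\ln\frac{1-p}p\le4TB(1-2p)^2.$$
Hence $2\delta\ge\frac12e^{-4TB(1-2p)^2}$, as claimed.

**Part (b).** Let $\Phi$ be the standard normal distribution function, and set $c\triangleq\Phi(-4)/20$, $s\triangleq\tau/c^2$ and $U\triangleq s\sqrt{k/c}$. The catalog has equally many copies of each of $\mathbf e_1,\dots,\mathbf e_k$. Draw $\mathbf u\sim\mathcal N(\mathbf 0,s^2\mathbf I)$.

Each coordinate has magnitude at most $\tau$ with probability at most $c^2$. By Markov's inequality, the margin condition and the norm bound each fail with probability at most $c$. A successful attack therefore misclassifies an expected fraction of at most $\epsilon+\delta+2c=4c$ of the items.

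Suppose $TB$ is below the claimed bound. For each sampled item, give the server the exact value of $\mathbf u\cdot\mathbf x_i$, and a fresh observation $\mathbf u+\mathcal N(\mathbf 0,\sigma^2(\alpha G)^{-2}\mathbf I)$. From the exact values, it can inductively compute $\mathbf u_t-\mathbf u$ and each $g_i\triangleq g(y_i\mathbf u_t\cdot\mathbf x_i)$.

The server can then simulate the messages. If $g_i=0$, the message is zero. Otherwise, it adds $\mathbf u_t-\mathbf u$ to the observation, multiplies by $\alpha g_iy_i$, and adds noise to bring the variance up to $\sigma^2$. This is exact unless $\mathbf u_t=\mathbf 0$. That event has probability zero, because the posterior of $\mathbf u$ has no atoms after fewer than $k$ exact linear measurements.

Each query is a function of earlier observations and independent randomness. The final posterior is therefore Gaussian with covariance $v\Pi$, where $\Pi$ is an orthogonal projection of rank at least $k-TB\ge3k/4$, and
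$$v^{-1}\le s^{-2}+TB(\alpha G)^2/\sigma^2\le2s^{-2}.$$
Since $\sum_j(1-\Pi_{jj})\le k/4$, at least $k/2$ coordinates have $\Pi_{jj}\ge1/2$, and hence posterior standard deviation at least $s/2$. Each coordinate's posterior mean has second moment at most $s^2$. So, in expectation, at most $k/4$ of these means exceed $2s$ in magnitude.

In expectation, then, at least $k/4$ coordinates take each sign with posterior probability at least $\Phi(-4)$. Every estimate has expected error at least $\Phi(-4)/4=5c$, a contradiction.

**Part (c).** Let $d\triangleq1+\lfloor I/(k-1)\rfloor$, so that $d>I/k\ge16$. The catalog consists of the vectors $\mathbf e_j-(r+\frac12)\mathbf e_k$, for $1\le j<k$ and $1\le r<d$, padded with duplicates to size $I$. Let $\mathbf u=(\mathbf z,1)$, with $\mathbf z$ uniform on $\{1,\dots,d\}^{k-1}$. We may take $\tau=1/4$ and $U=d\sqrt k$.

The predictions determine $\mathbf z$. By Fano's inequality, the mutual information between $\mathbf z$ and the transcript is at least
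$$\tfrac12(k-1)\ln d-\ln2\ \ge\ \tfrac14(k-1)\ln d\ \ge\ \tfrac k8\ln(I/k).\tag{8}$$

We bound the information gained per interaction, given the past. A vector of norm at most $r$, observed with a known shift and $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ noise, carries information at most $r^2/(2\sigma^2)$. The batch is independent of $\mathbf z$. Under Equation 4, each interaction therefore contributes at most $BC^2/(2\sigma^2)$.

For the hinge loss, additionally reveal whether $\mathbf u_t=\mathbf 0$, and the $B$ values $g_i$, each of which has at most three possibilities. These contribute at most $\ln2+B\ln3$. The earlier values $g_i$ determine $\mathbf u_t-\mathbf u$. Each message is now either known to be zero, or a known shift of $\alpha g_iy_i\mathbf u$ plus noise. The messages thus contribute at most $B\alpha^2U^2/(2\sigma^2)\le B/2$, and the total per interaction is below $3B$.

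Summing over interactions and comparing with Equation 8 proves both claims.

**Part (d).** Let every item vector be $\mathbf e_1$. Let $\mathbf u=\pm2\tau\mathbf e_1+\theta\mathbf e_2$, with $\theta$ uniform on $[0,\tau]$, and take $U=3\tau$. Since $g\equiv1$, the simulation in part (b) needs no exact measurements. It uses only $TB$ observations of $\mathbf u$ with noise variance $\sigma^2/\alpha^2$. The posterior of $\theta$ has no atoms, so again $\mathbf u_t\ne\mathbf 0$ almost surely.

The two choices of sign give observation laws with divergence $8TB\alpha^2\tau^2/\sigma^2$. A successful attack distinguishes them, so $2\delta\ge\frac12\exp(-8TB\alpha^2\tau^2/\sigma^2)$. Rearranging gives the bound. ∎
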